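# Fast-forwarding arbitrary Markov chains in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that long random walks on any weighted directed graph can be replaced by a few jumps through a sparse structure that is built in nearly linear time. Let $P$ be a Markov chain with $N$ states and $M$ transitions, and let $T$ be a time horizon. The construction takes time $\widetilde O(M+N/\varepsilon^2)$ and depends only **polylogarithmically on $T$**. For each fixed bounded function $f$, it approximates $P^tf$ **at every state and every time $t\le T$**, as accurately as $\varepsilon^{-2}$ independent walkers per state would. We assume nothing about reversibility, mixing or the stationary distribution. This gives graph random features for directed graphs at a cost polylogarithmic in the walk length, and the whole kernel matrix in nearly quadratic time. It also gives a nearly linear-time algorithm for applying the exponential of any row diagonally dominant matrix. A polynomial dependence on $1/\varepsilon$ is unavoidable unless triangles can be detected in almost linear time. The proof rests on an entropy bound, independent of $t$, for the first two derivatives of $P^tf$.

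## 1 Introduction

Let $P$ be the transition matrix of a random walk on a weighted graph with $N$ nodes and $M$ edges. Up to a diagonal rescaling, the most common kernels on its nodes (Smola & Kondor, 2003) have the form
$$K=\sum_{t\ge0}\alpha_tP^t, \tag{1}$$
where $\alpha$ is a distribution of walk lengths. It is geometric for the regularized Laplacian kernel and Poisson for the diffusion kernel. Computing $K$ by standard dense methods takes cubic time.

Graph random features (GRFs), introduced by Choromanski (2023), avoid this cost by sending a few walkers from each node. Their price is proportional to the length of the walks. That is acceptable for a local kernel, but a kernel that sees across a path on $N$ nodes already needs walks of length $N^2$. Can one keep the accuracy of the walkers, at every node, without paying for their length?

The question comes down to computing
$$(P^tf)(u)=\mathbb E[f(X_t)\mid X_0=u]\qquad\text{for all }u.$$
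This is the basic problem in the transient analysis of Markov chains. It includes computing, from every state, the probability of reaching a target by a deadline. Iteration costs $O(Mt)$, simulation costs $\widetilde O(M+Nt/\varepsilon^2)$, and repeated squaring costs $\log t$ dense matrix products. Nearly linear-time algorithms are known for reversible chains, and for errors averaged over the stationary distribution (Sec. 2). For general sparse chains and $t\ge N$, we know of no earlier subquadratic bound, even for constant $\varepsilon$.

We solve this problem for **every** Markov chain in time $(M+N/\varepsilon^2)\,\mathrm{polylog}(Nt/\varepsilon)$ (Theorem 3.1).

The algorithm alternates squaring with random sparsification. The difficulty is that a trajectory may meet the same sampling error up to $t$ times. Replacing the rows of $P$ by independent samples, for instance, turns the walk on a line into a walk in a random environment, which is far slower. We therefore perturb the chain only along short alternating cycles, which preserves a stationary flow. Such a perturbation matters only where the walk both forgets its past and influences its outcome. Entropy bounds the total of the first effect, and a martingale variance bounds the total of the second. Neither bound grows with $t$ (Lemma 4.1).

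## 2 Related work

GRFs were extended to general power series by Reid et al. (2024), and exponential concentration bounds were proved by Reid et al. (2025). These constructions simulate every step of every walk. Parallel walk-doubling (Łącki et al., 2020) saves rounds, but also generates all the steps.

For symmetric diagonally dominant matrices, Orecchia et al. (2012) apply the exponential in nearly linear time, with polylogarithmic dependence on the error. Their rational approximation uses the real spectrum. For directed graphs, Cohen et al. (2016, 2018) solve linear systems in nearly linear time. This gives PageRank and expected hitting times, but not the behavior of a walk at a prescribed time.

The closest work is that of Ahmadinejad et al. (2023), which follows Cheng et al. (2015) and Ahmadinejad et al. (2020); see also Anand (2026). It sparsifies long directed walks by repeated squaring, with spectral guarantees weighted by the stationary distribution $\pi$. At a single state $u$ these give error $\varepsilon/\sqrt{\pi(u)}$. Covering every state this way replaces $N/\varepsilon^2$ by at least $N^2/\varepsilon^2$, and by more when $\pi$ is far from uniform. We keep the squaring strategy and remove this loss.

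We borrow sparsification along alternating cycles from Chu et al. (2018) and degree-preserving sampling of bicliques from Cohen et al. (2018). Sparsification by many small random reweightings follows Jambulapati et al. (2024). Entropy was used to bound gradients of harmonic functions by Benjamini et al. (2015). Our second-derivative estimate combines that idea with the forward–backward martingale decomposition of Lyons & Zheng (1988) and the stopping-time proof of Carleson's embedding theorem.

## 3 Jump hierarchies

### 3.1 Fast-forwarding a Markov chain

#### 3.1.1 Preliminaries

Let $P$ be a row-stochastic matrix with $M$ nonzero entries on a set $V$ of $N\ge2$ states. Fix an integer $T\ge2$ and $\varepsilon\in(0,1)$. We count exact arithmetic operations and uniform random draws. The notation $\widetilde O$ hides powers of $\log(NT/\varepsilon)$, and $\|A\|_\infty$ is the largest $\ell_1$ norm of a row of $A$.

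For nonnegative vectors put
$$\operatorname{dist}(f,g)=\max_u\big|\sqrt{f(u)}-\sqrt{g(u)}\big|.$$
If $\operatorname{dist}(f,g)\le\varepsilon$, then $|f-g|\le2\varepsilon\sqrt g+\varepsilon^2$. This is the form of Bernstein's bound for $\varepsilon^{-2}$ independent samples. For $[0,1]$-valued vectors it also follows that $\|f-g\|_\infty\le2\varepsilon$. Conversely, $\operatorname{dist}(f,g)\le\|f-g\|_\infty^{1/2}$. By Minkowski's inequality, neither applying a stochastic matrix nor taking a mixture increases $\operatorname{dist}$.

If $\varepsilon\le1/N$, or $\log T>N$, or $N$ is bounded, exact squaring fits our time bound and we use it. So assume otherwise, and set
$$Z=NT,\qquad \Lambda=\log Z,\qquad \theta=Z^{-13},\qquad \lambda=\varepsilon^2/\Lambda^{c_1},\qquad n_*=N\Lambda^{c_2}/\lambda,$$
for large constants $c_1,c_2$. Then $\lambda\ge Z^{-4}$.

A *flow* is a nonnegative matrix $F$ whose $u$-th row and $u$-th column have the same sum $\pi(u)\ge1/2$, with $\sum_u\pi(u)\le Z^{24}$. Its chain is $P_F=\operatorname{diag}(\pi)^{-1}F$. The flow $F^{[2]}=FP_F$ has chain $P_F^2$.

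The *lift* of $F$ is the undirected bipartite graph with left vertices $u$, right vertices $v'$, and conductance $F(u,v)$ on the edge $uv'$. Let $R_F$ denote effective resistance in the lift. For left vertices, $R_F(u,\tilde u)$ is the least constant such that
$$(g(u)-g(\tilde u))^2\le R_F(u,\tilde u)\sum_{a,b}F(a,b)\,(g(a)-g'(b))^2\quad\text{for all }g,g'\in\mathbb R^V. \tag{2}$$

We use three published algorithms. Each succeeds with probability $1-N^{-c}$, for any desired constant $c$. All nonzero numerical inputs lie between $Z^{-O(1)}$ and $Z^{O(1)}$.

- **(T1)** Given $\kappa\in(0,1)$ and a positive vector $b$, one can find in time $\widetilde O(M)$ a vector $\pi$ for which $\pi^\top(I-(1-\kappa)P)$ is entrywise within $1$ of $b^\top$. This is a personalized PageRank computation (Cohen et al., 2016, 2018).
- **(T2)** In an undirected graph, the effective resistances of all edges can be overestimated within a factor $2$ in nearly linear time (Spielman & Srivastava, 2011).
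- **(T3)** Take an unweighted graph with $k\ge N$ edges, loops allowed, and $\gamma\in(0,1)$. In time $O(k\log^4k/\gamma)$ one can partition its vertices, cutting $O(\gamma k\log^3k)$ edges, so that every part has conductance at least $\gamma$. Volumes here are measured in the whole graph (Saranurak & Wang, 2019).

#### 3.1.2 Computing the hierarchy

Fix any state $*\in V$. The algorithm has four subroutines.

**Balance** turns $P$ into a flow. Put $\kappa=Z^{-11}$. In each row, move all entries below $\kappa/N$ onto the largest entry. Apply (T1) with $b=2\cdot\mathbf 1+(N/\kappa)e_*$, and let $\tilde b^\top=\pi^\top(I-(1-\kappa)P)$. Start from the matrix $(1-\kappa)\operatorname{diag}(\pi)P$. Add $\kappa\pi(u)$ to entry $(u,*)$ for every $u$, and $\tilde b(v)$ to entry $(*,v)$ for every $v\ne*$.

**Clean** takes a nonnegative matrix whose row and column sums differ by at most $\theta$ at each state. It deletes all entries below $\theta$. For each $u\ne*$, it then adds amounts in $[\theta,(N+2)\theta]$ to entries $(u,*)$ and $(*,u)$ so that the two sums at $u$ agree. The sums at $*$ then agree too.

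**Splice** replaces $F^{[2]}$ by a sparse flow without forming it.

1. Obtain estimates $\widetilde R(u,v)$ of $R_F(u,v')$ from (T2), and put $\tau(u,v)=\min\{F(u,v),\lambda/\widetilde R(u,v)\}$. Group the edges entering each $v$ into *classes* according to $\lfloor\log_2\tau\rfloor$.
2. For a class with $\tau\in[2^q,2^{q+1})$ and total weight $A$, let $k\ge1$ be the least power of two with $w=A/k\le2^q$. Lay its edges end to end and cut them into $k$ slots of weight $w$. Let $a_1,\dots,a_k$ be the distributions of the tails in these slots. Cut $P_F(v,\cdot)$ in the same way into $k$ equal slots, with distributions $b_1,\dots,b_k$.
3. Match the slots recursively. Given index sets $(I,J)$ of equal size at least two, halve $I$ into $I_1,I_2$ and pair up the elements of $J$. For each pair, a fair coin sends one element to $J_1$ and the other to $J_2$. Recurse on $(I_1,J_1)$ and $(I_2,J_2)$. Let $Y$ be the sum of $w\,a_ib_j^\top$ over all matched pairs in all classes.
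4. Draw independent copies $Y_1,\dots,Y_{r_0}$, with $r_0=\lceil11\log_2Z\rceil$. Return $\sum_{r=1}^{r_0}2^{-r}Y_r+2^{-r_0}Y_{r_0}$.

**Thin** reduces the number of nonzero entries. Call such an entry *ordinary* if it lies outside row and column $*$. Apply Clean, and repeat the following round while there are more than $n_*$ ordinary entries.

1. Sort the ordinary entries into $O(\Lambda)$ buckets $[2^r,2^{r+1})$, and ignore buckets of less than half the average size. View each remaining bucket, with $k$ entries, as an unweighted subgraph of the lift. Add $\lceil k/N\rceil$ loops at every vertex. Apply (T3) with $\gamma=\Theta(\Lambda^{-3})$ small enough to cut at most $k/2$ edges, and remove the loops. Parts that contain an edge are *pieces*.
2. Put $\ell_0=\lceil c_3\Lambda/\gamma^2\rceil$ for a large constant $c_3$, and $\ell=2\ell_0+1$. For a vertex $a$ of a piece, consider an $\ell_0$-step lazy random walk from $a$ inside the piece. Let $\Gamma_a(u,v)$ be its expected number of left-to-right crossings of $uv'$, minus its expected number of right-to-left crossings.
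3. For each edge $e=uv'$ of a piece in bucket $r$, draw an independent uniform $z_e\in[-1,1]$ and add $z_e\widetilde C_e$ to $F$, where
$$\widetilde C_e=\frac{2^r}{2\ell}\big(e_ue_v^\top+\Gamma_{v'}-\Gamma_u\big).$$
4. Apply Clean.

By linearity, step 3 needs only $\ell_0$ sparse matrix–vector products per piece: one propagates the signed measure $\sum_ez_e(\delta_{v'}-\delta_u)$.

> **Algorithm 1: Computing a jump hierarchy.**
> **Input:** $P,T,\varepsilon$.
> 1. Set $F_0=\mathrm{Thin}(\mathrm{Balance}(P))$.
> 2. For $i=1,\dots,L=\lfloor\log_2T\rfloor$, set $F_i=\mathrm{Thin}(\mathrm{Splice}(F_{i-1}))$.
> 3. Return $P_i=P_{F_i}$ for $i=0,\dots,L$.

If a run exceeds its time bound or meets an invalid matrix, it returns identity matrices. For $t=2^{i_1}+\dots+2^{i_k}$ with $i_1<\dots<i_k$, write $P^{(t)}=P_{i_1}\cdots P_{i_k}$. Our main result is proved in Sec. 4.

**Theorem 3.1.** *Algorithm 1 runs in time $\widetilde O(M+N/\varepsilon^2)$ and returns stochastic matrices with $\widetilde O(N/\varepsilon^2)$ nonzero entries in total. For every fixed $f:V\to[0,1]$, with probability at least $1-N^{-10}$,*
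$$\Big|\sqrt{(P^{(t)}f)(u)}-\sqrt{(P^tf)(u)}\Big|\le\varepsilon\qquad\text{for all }u\in V\text{ and all }t\le T.$$

After this preprocessing, $P^{(t)}f$ can be computed in time $\widetilde O(N/\varepsilon^2)$. A sample from $P^{(t)}(u,\cdot)$ takes at most $L+1$ jumps.

### 3.2 From jump hierarchies to graph kernels

#### 3.2.1 Random features

Let $K$ be as in (1), with $T\ge\max\{2,\sum_tt^2\alpha_t\}$. Assume that $\alpha$ can be sampled in expected time $\widetilde O(1)$.

**Corollary 3.2.** *In expected time $\widetilde O(M+N/\varepsilon^2)$ one can compute each of the following.*

*(a) A stochastic matrix $B$ with $O(\varepsilon^{-2}\log N)$ nonzero entries per row, such that for every fixed $f:V\to[0,1]$, $\operatorname{dist}(Bf,Kf)\le\varepsilon$ with probability at least $1-2N^{-10}$.*

*(b) A signed matrix $B^\sharp$ with $\widetilde O(\varepsilon^{-2})$ expected nonzero entries per row, such that $\mathbb EB^\sharp=K$ exactly and $\operatorname{Var}((B^\sharp f)(u))\le\varepsilon^2\big((Kf)(u)+\varepsilon^2\big)$ for all such $f$ and all $u$.*

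*Proof.* Build the hierarchy with accuracy $\varepsilon/2$. Send $m=\lceil48\varepsilon^{-2}\log N\rceil$ walkers from each node. Each draws $t\sim\alpha$, moves according to $P^{(t)}$, and deposits $1/m$ at its endpoint. If $t>T$, it walks step by step instead, which adds expected cost $\widetilde O(1)$ because $\sum_{t>T}t\alpha_t\le1$.

By Theorem 3.1, the conditional mean of $Bf$ is within $\varepsilon/2$ of $Kf$ in $\operatorname{dist}$. The Chernoff–Hoeffding bound and the inequality $\mathrm{KL}(p\|q)\ge(\sqrt p-\sqrt q)^2$ bound the probability of a further deviation $\varepsilon/2$ by $2Ne^{-m\varepsilon^2/4}$. This proves (a). Part (b) is proved in Sec. A.1. ∎

The rows of $B$ serve as feature vectors. For an independent copy $B'$, apply (a) first to $B$ with $f=B'(j,\cdot)$, and then to $B'$ with $f=K(i,\cdot)$. With high probability, every entry of $BB'^\top$ is then within $4\varepsilon$ of the positive semidefinite kernel $KK^\top$.

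#### 3.2.2 The whole kernel matrix

**Corollary 3.3.** *In expected time $\widetilde O(N^2/\varepsilon^2)$ one can compute a stochastic matrix $B$ with $\|B-K\|_\infty\le\varepsilon$, with probability at least $1-2N^{-9}$. In particular this holds for $K=P^t$.*

*Proof.* Apply Corollary 3.2(a), with accuracy $\varepsilon/(2\sqrt N)$, to the indicators of the $N$ states. For each $u$ we get $\sum_v(\sqrt{B(u,v)}-\sqrt{K(u,v)})^2\le\varepsilon^2/4$. Cauchy–Schwarz bounds the $\ell_1$ error of the row by $\varepsilon$. ∎

#### 3.2.3 Systems of linear differential equations

**Corollary 3.4.** *Let $U,A$ be real $N\times N$ matrices with at most $M$ nonzero entries. Suppose $\|U\|_\infty\le1$ and $A_{uu}\ge\sum_{v\ne u}|A_{uv}|$ for all $u$. With probability at least $1-N^{-10}$, either of $U^tf$ and $e^{-tA}f$ can be computed to entrywise error $\varepsilon\|f\|_\infty$ in time $\widetilde O(M+N/\varepsilon^2)$. The dependence on $t$, respectively $t\|A\|_\infty$, is polylogarithmic.*

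*Proof.* Let $\|f\|_\infty=1$. Define a chain that moves from $(u,\pm)$ to $(v,\pm\operatorname{sign}U_{uv})$ with probability $|U_{uv}|$, and otherwise to an absorbing state. Give $(u,\pm)$ the value $(1\pm f(u))/2$ and the absorbing state the value $1/2$. The expected value after $t$ steps from $(u,+)$ is $(1+(U^tf)(u))/2$, so Theorem 3.1 applies.

For the exponential, take $U=I-tA/T$ with $T\ge t\|A\|_\infty$. Both $U$ and $e^{-sA}$, $s\ge0$, have norm at most one. Taylor's formula and telescoping give $\|e^{-tA}-U^T\|_\infty\le t^2\|A\|_\infty^2/(2T)$. Choose $T$ to make this at most $\varepsilon/2$. ∎

#### 3.2.4 Final remarks

For $N^{-1/2}\le\varepsilon\le1/2$, the size of $B$ is optimal up to a logarithm. If the rows of $K$ are uniform on $\lfloor1/(2\varepsilon^2)\rfloor$ states, the guarantee forces all those entries of $B$ to be nonzero.

The polylogarithmic dependence on $1/\varepsilon$ enjoyed by symmetric matrices is unlikely to extend to directed walks. The following adapts a reduction of Potechin & Shallit (2020) and is proved in Sec. A.2.

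**Proposition 3.5.** *Suppose one entry of $P^t$, for $t\le N$, can be computed to error $\varepsilon$ in time $M^{1+o(1)}\varepsilon^{-o(1)}$. Then a triangle in a graph with $k$ edges can be detected in time $k^{1+o(1)}$.*

## 4 Theoretical results

### 4.1 The sensitivity of a long walk to alternating cycles

Let $\omega$ be a closed walk in the lift, possibly empty. Write $n_\omega(u,v)$ for its number of crossings of $uv'$, and $s_\omega(u,v)$ for the left-to-right crossings minus the right-to-left ones. Every row and every column of $s_\omega$ sums to zero.

A *move* consists of a weight $w>0$ and a random closed walk $\omega$ of length at most $\ell$. Its matrix is $C=w\,\mathbb E_\omega s_\omega$, and its *footprint* is $\bar C=w\,\mathbb E_\omega n_\omega$. A finite family of moves is *admissible* for $F$ if:

- $\sum_i\bar C_i\le F/2$ entrywise;
- $w_iR_F(u,\tilde u)\le\lambda$ whenever $u,\tilde u$ are left vertices on a possible walk of move $i$.

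If all $z_i\in[-1,1]$, then $F_z=F+\sum_iz_iC_i$ is a flow with the same $\pi$.

**Lemma 4.1.** *Fix an admissible family, $t\ge1$ and $f:V\to[0,1]$. Let $\mu$ be a distribution with $\max(\mu/\pi)\le e^H\min(\mu/\pi)$, where $H\ge1$. Put $\Phi(z)=\mu^\top P_{F_z}^tf$. At every point of the cube,*
$$\sum_i(\partial_i\Phi)^2\le8\ell\lambda H\,\Phi,\qquad\quad \sum_i|\partial_i^2\Phi|\le82\,\ell^{3/2}H\sqrt{\lambda\Phi}.$$

*Proof.* Fix $z$. Since $F_z\ge F/2$, we may rename $F_z$ as $F$ and assume only that $\sum_i\bar C_i\le F$ and $w_iR_F\le2\lambda$.

Let $X_0,\dots,X_t$ be the chain $P_F$ started from $\mu$. Put
$$x_j(u)=\Pr(X_j=u)/\pi(u),\qquad h_j=P_F^{\,t-j}f.$$
Then $\Pr(X_j=u,X_{j+1}=v)=x_j(u)F(u,v)$. Each value of $x_{j+1}$ is an average of values of $x_j$, so all these values lie within a factor $e^H$ of each other. Below, $j$ ranges over $0,\dots,t-1$.

**Step 1: two bounds independent of $t$.** Define
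$$W_j(u,v)=x_j(u)\big(h_{j+1}(v)-h_j(u)\big)^2,\qquad D_j(u,v)=\Big(\sqrt{x_j(u)}-\sqrt{x_{j+1}(v)}\Big)^2.$$
Since $h_j(X_j)$ is a martingale,
$$\sum_{j,u,v}FW_j\le\mathbb Ef(X_t)^2\le\Phi. \tag{3}$$

Let $q_j(v)=\sum_uF(u,v)D_j(u,v)\big/\big(\pi(v)x_{j+1}(v)\big)$. Use the inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$. The linear terms cancel in the sum over $u$, leaving
$$q_j(X_{j+1})\le\mathbb E\big[\log x_j(X_j)-\log x_{j+1}(X_{j+1})\mid X_{j+1},\dots,X_t\big].$$
Here we used the Markov property of the reversed chain. Telescoping gives, for every $k$,
$$\mathbb E\Big[\sum_{j<k}q_j(X_{j+1})\,\Big|\,X_k,\dots,X_t\Big]\le H,\qquad\text{and hence}\qquad\sum_{j,u,v}FD_j\le H. \tag{4}$$

We also need a weighted form. For any functions $\rho_k$ on $V$,
$$\sum_{j,u,v}F(u,v)D_j(u,v)\,\rho_{j+1}(v)^2\le H\,\mathbb E\max_k\rho_k(X_k)^2. \tag{5}$$
To see this, fix $r>0$ and consider the last $k$ with $\rho_k(X_k)^2>r$. Whether a given $k$ is the last is determined by $X_k,\dots,X_t$. So (4) yields
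$$\mathbb E\sum_jq_j(X_{j+1})\,\mathbf 1[\rho_{j+1}(X_{j+1})^2>r]\le H\Pr\big(\max_k\rho_k(X_k)^2>r\big).$$
Integrating over $r$ proves (5).

**Step 2: the first derivative.** Fix one move. Let $u_*=u_*(\omega,j)$ minimize $x_j$ among the left vertices of $\omega$. For a sequence of vectors $y=(y_j)$, define
$$\mathcal I(y)=w\,\mathbb E_\omega\sum_{j,u,v}n_\omega(u,v)\frac{(y_j(u)-y_j(u_*))^2}{x_j(u)},\qquad \mathcal W=\sum_{j,u,v}\bar CW_j.$$
Because $s_\omega$ has zero row and column sums,
$$y_j^\top s_\omega h_{j+1}=\sum_{u,v}s_\omega(u,v)\big(y_j(u)-y_j(u_*)\big)\big(h_{j+1}(v)-h_j(u)\big).$$
Cauchy–Schwarz therefore gives
$$\Big|\sum_jy_j^\top Ch_{j+1}\Big|\le\sqrt{\mathcal I(y)\,\mathcal W}. \tag{6}$$

Write $\mathcal I=\mathcal I(x)$. For $u$ on $\omega$, the fraction in its definition is at most $4\big(\sqrt{x_j(u)}-\sqrt{x_j(u_*)}\big)^2$. We bound this square in two ways. By (2), it is at most $(2\lambda/w)\sum FD_j$. By Cauchy–Schwarz along $\omega$, it is at most $\ell\sum n_\omega D_j$. Using (3), (4) and $\sum_i\bar C_i\le F$, we obtain
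$$\mathcal I_i\le8\ell\lambda H,\qquad\sum_i\mathcal I_i\le4\ell^2H,\qquad\sum_i\mathcal W_i\le\Phi. \tag{7}$$
Now $\partial_i\Phi=\sum_jx_j^\top C_ih_{j+1}$, so (6) and (7) prove the first claim.

**Step 3: the derivative of the density.** For the fixed move $i$, let $y_j=\partial_ix_j$. Then $y_0=0$ and
$$\pi(v)y_{j+1}(v)=\sum_uF(u,v)y_j(u)+\sum_uC(u,v)x_j(u),\qquad \partial_i^2\Phi=2\sum_jy_j^\top Ch_{j+1}. \tag{8}$$
By (6), it remains to bound $\mathcal I(y)$. On the support of $F$, define $\xi_j$ by
$$x_j(u)F(u,v)\,\xi_j(u,v)=w\,\mathbb E_\omega\big[s_\omega(u,v)(x_j(u)-x_j(u_*))\big].$$
The right side sums to zero over $v$. Hence the variables $\xi_j=\xi_j(X_j,X_{j+1})$ are martingale differences. Cauchy–Schwarz and $\bar C\le F$ give $\sum_j\mathbb E\xi_j^2\le\mathcal I$.

Summed over $u$, the right side equals $\sum_uC(u,v)x_j(u)$. Put $\rho_j=y_j/x_j$, and abbreviate $\rho_j(X_j)$ to $\rho_j$. The recursion in (8) becomes
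$$\rho_{j+1}=\mathbb E[\rho_j+\xi_j\mid X_{j+1},\dots,X_t].$$
Thus $\zeta_j=\rho_j+\xi_j-\rho_{j+1}$ are martingale differences in reversed time. Since $\mathbb E\rho_j\xi_j=0$,
$$\mathbb E\zeta_j^2=\mathbb E\rho_j^2+\mathbb E\xi_j^2-\mathbb E\rho_{j+1}^2,\qquad\text{so}\qquad\sum_j\mathbb E\zeta_j^2\le\mathcal I.$$
We have $\rho_k=\sum_{j<k}\xi_j-\sum_{j<t}\zeta_j+\sum_{j\ge k}\zeta_j$. Apply Doob's $L^2$ inequality forward to the first sum and backward to the last. Together with $\rho_{j+1}-\rho_j=\xi_j-\zeta_j$, this gives
$$\mathbb E\max_k\rho_k^2\le25\,\mathcal I,\qquad\sum_j\mathbb E(\rho_{j+1}-\rho_j)^2\le4\,\mathcal I. \tag{9}$$

**Step 4: the second derivative.** Fix $j$, $\omega$ and a left vertex $u$ of $\omega$. Put $c=x_j(u)$ and $\psi(r)=r/\sqrt{\max(r,c)}$. Then $\psi(r)\le\sqrt r$, and $\psi$ is $2$-Lipschitz as a function of $\sqrt r$.

Take $g=\rho_j\,\psi(x_j)$ and $g'=\rho_{j+1}\,\psi(x_{j+1})$. Since $x_j(u_*)\le c$,
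$$g(u)-g(u_*)=\frac{y_j(u)-y_j(u_*)}{\sqrt{x_j(u)}}.$$
For all $a,b$, the two properties of $\psi$ give
$$(g(a)-g'(b))^2\le2x_j(a)\big(\rho_j(a)-\rho_{j+1}(b)\big)^2+8\rho_{j+1}(b)^2D_j(a,b).$$
The right side does not depend on $u$ or $\omega$. Apply (2), sum over $j$, and use (5) and (9):
$$\mathcal I(y)\le2\lambda\ell\,(8\,\mathcal I+200H\,\mathcal I)\le416\,\ell\lambda H\,\mathcal I.$$
By (6) and (8), $|\partial_i^2\Phi|\le41\sqrt{\ell\lambda H}\sqrt{\mathcal I_i\mathcal W_i}$. Summing over $i$ with Cauchy–Schwarz and (7) proves the second claim. ∎

### 4.2 Random steps preserve long walks

A *random step* replaces $F$ by $F_z$, for an admissible family and a fresh uniform point $z$ of the cube. A *negligible change* alters the transition matrix by at most $Z^{-10}$ in $\|\cdot\|_\infty$.

**Lemma 4.2.** *There is $\beta=O(\ell^{3/2}\Lambda\sqrt\lambda)$ with the following property. For fixed $f:V\to[0,1]$ and $t\le T$, a random step or a negligible change moves $P_F^tf$ by at most $\beta$ in $\operatorname{dist}$, with probability at least $1-Z^{-20}$.*

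*Proof.* A negligible change moves it by at most $\sqrt{TZ^{-10}}\le\sqrt\lambda$.

For a random step, fix $u$ and take $\mu=(1-\lambda)\delta_u+\lambda\pi/\|\pi\|_1$. Lemma 4.1 applies with $H=30\Lambda$. Throughout the cube, $G=\sqrt{\Phi+\lambda}$ is within $\sqrt{2\lambda}$ of $\sqrt{(P_{F_z}^tf)(u)}$. By the chain rule,
$$\|\nabla G\|_2^2\le2\ell\lambda H,\qquad\sum_i|\partial_i^2G|\le43\,\ell^{3/2}H\sqrt\lambda.$$
Integration by parts in each coordinate gives
$$\frac{d}{dr}\,\mathbb EG(rz)=\frac r2\,\mathbb E\sum_i(1-z_i^2)\,(\partial_i^2G)(rz).$$
Hence $|\mathbb EG(z)-G(0)|\le11\,\ell^{3/2}H\sqrt\lambda$.

A uniform variable on $[-1,1]$ is a $1$-Lipschitz image of a standard Gaussian. Gaussian concentration therefore gives $\Pr(|G-\mathbb EG|>r)\le2e^{-r^2/(4\ell\lambda H)}$. Take $r$ to be a large multiple of $\Lambda\sqrt{\ell\lambda}$, and take a union bound over $u$. ∎

### 4.3 The subroutines consist of random steps

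In this subsection we assume that the calls to (T1)–(T3) succeed.

**Lemma 4.3.** *Balance returns a flow, and both Balance and Clean make negligible changes.*

*Proof.* In Balance, $\pi^\top=\tilde b^\top\sum_k((1-\kappa)P)^k$. So $\pi\ge\tilde b\ge1$, $\pi(*)\ge N/\kappa$, and $\|\pi\|_1=\|\tilde b\|_1/\kappa\le Z^{23}$. At each $v\ne*$, the row and column sums both equal $\pi(v)$, so the sums also agree at $*$.

Rounding, and adding the edges into $*$, each change a transition row by at most $2\kappa$. The edges added out of $*$ weigh at most $3N\le3\kappa\pi(*)$. The total change is at most $10\kappa\le Z^{-10}$.

Clean changes the entries by $O(N^2\theta)=O(Z^{-11})$ in total, and row sums are at least $1/2$. ∎

**Lemma 4.4.** *Suppose $F$ has $n$ nonzero entries, all at least $\theta$. Splice takes time $\widetilde O(n+N/\lambda)$. On a suitable probability space, except with probability $Z^{-20}$, its output is reached from $F^{[2]}$ by $O(\Lambda^3)$ random steps and negligible changes.*

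*Proof.* **Cost.** Since $R_F(u,v')\le1/F(u,v)$, we have $\theta\lambda/2\le\tau\le Z^{24}$. Each $v$ therefore has $O(\Lambda)$ classes. The number of slots in a class satisfies
$$k\le4\sum F/\tau\le4\sum(1+F\widetilde R/\lambda),$$
where the sums run over its edges. Foster's identity gives $\sum_{u,v}F\widetilde R\le4N$, so these numbers total $O(n+N/\lambda)$.

Each $a_i$ has support at most two, because $w$ is at most the weight of every edge in the class. The supports of the $b_j$ have total size at most $k$ plus the out-degree of $v$. The time bound follows.

**Resistances.** Convert $F^{[2]}$ into the output in stages. At the start of stage $r$, the flow is
$$\sum_{i<r}2^{-i}Y_i+2^{-r}F^{[2]}+2^{-r}F^{[2]}.$$
We turn the last term into $2^{-r}Y_r$ and leave the middle term untouched.

Given $g,g''$, put $g'=P_Fg''$. Jensen's inequality gives
$$\sum F(a,b)(g(a)-g'(b))^2\le\sum F^{[2]}(a,c)(g(a)-g''(c))^2.$$
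By (2), $R_{F^{[2]}}\le R_F$ on left vertices. The untouched term thus keeps these resistances at most $2^rR_F$ throughout stage $r$. For tails $u,\tilde u$ in one class, this is at most $2^r(\widetilde R(u,v)+\widetilde R(\tilde u,v))\le2^{r+1}\lambda/w$.

**Coins.** Let a block $(I,J)$ of the recursion stand for the matrix $2^{-r}(w/|I|)\sum_{i\in I,j\in J}a_ib_j^\top$. The initial blocks sum to $2^{-r}F^{[2]}$, and the final ones to $2^{-r}Y_r$. We treat all coins at one depth of the recursion together.

Let $\bar a_1,\bar a_2$ be the averages of $a_i$ over $I_1,I_2$. To a pair $\{j,j'\}$ attach the matrix
$$2^{-r}w\Big[p\,(\bar a_1b_j^\top+\bar a_2b_{j'}^\top)+(1-p)(\bar a_1b_{j'}^\top+\bar a_2b_j^\top)\Big]. \tag{10}$$
Before the toss $p=1/2$, and afterwards $p\in\{0,1\}$. Realize the toss as the limit of the martingale $p\leftarrow p+z\,p(1-p)/2$, with independent uniform $z\in[-1,1]$.

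One update adds $z$ times
$$2^{-r-1}w\,p(1-p)\,(\bar a_1-\bar a_2)(b_j-b_{j'})^\top.$$
This is a move whose closed walk has four vertices, drawn from $\bar a_1,b_j,\bar a_2,b_{j'}$. Its footprint is at most half of (10). Its weight times the resistance bound above is at most $\lambda/4$. Updating all pairs at once is therefore a random step.

An update multiplies $p(1-p)$ by $A_1A_2$, where $A_1=1+z(1-p)/2$ and $A_2=1-zp/2$. Since $A_1-A_2=z/2$,
$$\mathbb E\sqrt{A_1A_2}=1-\tfrac12\,\mathbb E\big(\sqrt{A_1}-\sqrt{A_2}\big)^2\le1-\tfrac1{144}.$$
So the limit $p_\infty$ is a fair coin, and $\mathbb E|p-p_\infty|=2\,\mathbb E\,p(1-p)$ decays geometrically. By Markov's inequality, after $O(\Lambda)$ updates every $p$ is within $Z^{-11}$ of its limit, except with probability $Z^{-21}$. Passing to the limits is then a negligible change.

There are $O(\Lambda)$ depths and $O(\Lambda)$ stages. Replacing the remaining $2^{-r_0}F^{[2]}$ by $2^{-r_0}Y_{r_0}$ is also negligible. ∎

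**Lemma 4.5.** *Each round of Thin is a random step followed by a negligible change. Except with probability $Z^{-20}$, there are $O(\ell^2\Lambda^2)$ rounds.*

*Proof.* The pieces contain at least a quarter of the ordinary entries, and each has conductance at least $\gamma$. Apply the conductance bound to a single vertex, with the loops present. It shows that every degree in a piece is at least
$$\Delta=\gamma k/N=\Omega(\Lambda^{c_2-4}/\lambda).$$
By Cheeger's inequality, the spectral gap of a piece is at least $\gamma^2/2$. So its unweighted resistances are at most $4/(\gamma^2\Delta)$. Also, an $\ell_0$-step lazy walk ends within $Z^{-60}$ of stationarity in total variation.

**Admissibility.** For $e=uv'$, couple the walks from $u$ and $v'$ so that they end together with probability at least $1-2Z^{-60}$. In that case let $\omega_e$ consist of $e$, the walk from $v'$, and the reversed walk from $u$, with idle steps omitted. Otherwise let $\omega_e$ be empty. With weight $2^r/(2\ell)$, this defines a move $C_e$.

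Degrees are stationary for the lazy walk. Hence, for every edge $\tilde e$ and every step,
$$\sum_a\deg(a)\Pr\nolimits_a(\text{that step crosses }\tilde e)=1. \tag{11}$$
The footprints on $\tilde e$ thus total at most $2^r(1+\ell_0)/(2\ell)\le F(\tilde e)/2$. The same bound holds for $\sum_e|\widetilde C_e(\tilde e)|$. Weight times resistance is at most $2/(\ell\gamma^2\Delta)\le\lambda$. So the family $(C_e)$ is admissible.

The entries of $C_e-\widetilde C_e$ total at most $2^rZ^{-60}\le Z^{-36}$ in absolute value. The computed matrix is therefore a valid input to Clean, and the result differs negligibly from $F_z$.

**Progress.** Let $n$ be the number of ordinary entries, and let $\Psi=\sum\log(4F(e)/\theta)$ over these entries. At the start of a round, $n\le\Psi=O(\Lambda n)$.

Step 3 multiplies $F(e)$ by $1+\eta_e$, where $\mathbb E\eta_e=0$ and $|\eta_e|\le1/2$. If $e$ lies in a piece, (11) gives $|\Gamma_a(e)|\le\ell_0/\Delta\le1/4$ for large $c_2$. Hence $\widetilde C_e(e)\ge F(e)/(8\ell)$ and $\mathbb E\eta_e^2\ge1/(192\ell^2)$.

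Now $\log(1+\eta)\le\eta-\eta^2/4$ for $|\eta|\le1/2$, and Clean only removes positive terms from $\Psi$. Each round therefore multiplies the conditional expectation of $\Psi$ by at most $1-\Omega(1/(\ell^2\Lambda))$. Initially $\Psi=O(N^2\Lambda)$, and $\Psi\ge1$ while the loop runs. Markov's inequality completes the proof. ∎

### 4.4 Proof of Theorem 3.1

Each $F_i$ has at most $n_*+2N=\widetilde O(N/\varepsilon^2)$ nonzero entries. A round of Thin takes time nearly linear in its input. Lemmas 4.4 and 4.5 then give the running time.

Apart from exact squarings, the run consists of $Q=O(\Lambda^4+\ell^2\Lambda^3)$ random steps and negligible changes. Each changes the row sums by $O(Z^{-11})$ in total, so they stay in the range required of a flow.

Fix $g:V\to[0,1]$ and $k\le L$. During the construction of level $i\le k$, track the vector $P_F^{\,2^{k-i}}g$. It starts at $P^{2^k}g$ and ends at $P_kg$. Passing to the next level squares the chain and halves the exponent, so it leaves this vector unchanged. Applying Lemma 4.2 to each operation, conditionally on the past, gives
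$$\operatorname{dist}\big(P_kg,\;P^{2^k}g\big)\le Q\beta. \tag{12}$$

Take a union bound over all $k\le L$ and the deterministic functions $g=P^sf$, $0\le s\le T$. Include the exceptional events of Lemmas 4.4 and 4.5, and the failure of any of the $\Lambda^{O(1)}\le N^{O(1)}$ calls to (T1)–(T3). The total probability is at most $N^{-10}$.

Finally, replace the factors of $P^{(t)}f$ by exact powers one at a time, from right to left. Each replacement costs at most $Q\beta$ by (12), since the stochastic factors on its left do not increase $\operatorname{dist}$. Thus
$$\operatorname{dist}(P^{(t)}f,P^tf)\le(L+1)Q\beta=\Lambda^{O(1)}\sqrt\lambda.$$
The exponent does not depend on $c_1$, so this is at most $\varepsilon$ for large $c_1$. ∎

## 5 Conclusion

On any directed graph, long random walks can be replaced by a hierarchy of sparse jumps, built in nearly linear time, that keeps Monte Carlo accuracy at every node. This removes the polynomial dependence on walk length from graph random features and from the computation of transient expectations of Markov chains.

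The result is theoretical: we ran no experiments, and the logarithmic factors in our proof are large. The test function must be chosen independently of the hierarchy. Computing a whole distribution $P^t(u,\cdot)$ to small total variation error is covered by Corollary 3.3 in nearly quadratic time. We do not know whether nearly linear time suffices for that task on sparse chains.

## References

- Ahmadinejad, Kelner, Murtagh, Peebles, Sidford, Vadhan. High-precision estimation of random walks in small space. FOCS, 2020.
- Ahmadinejad, Peebles, Pyne, Sidford, Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023.
- Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342, 2026.
- Benjamini, Duminil-Copin, Kozma, Yadin. Disorder, entropy and harmonic functions. Annals of Probability, 2015.
- Cheng, Cheng, Liu, Peng, Teng. Spectral sparsification of random-walk matrix polynomials. arXiv:1502.03496, 2015.
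- Choromanski. Taming graph kernels with random features. ICML, 2023.
- Chu, Gao, Peng, Sachdeva, Sawlani, Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.
- Cohen, Kelner, Peebles, Peng, Sidford, Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS, 2016.
- Cohen, Kelner, Kyng, Peebles, Peng, Rao, Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.
- Jambulapati, Sachdeva, Sidford, Tian, Zhao. Eulerian graph sparsification by effective resistance decomposition. arXiv:2408.10172, 2024.
- Łącki, Mitrović, Onak, Sankowski. Walking randomly, massively, and efficiently. STOC, 2020.
- Lyons, Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.
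- Orecchia, Sachdeva, Vishnoi. Approximating the exponential, the Lanczos method and an $\widetilde O(m)$-time spectral algorithm for balanced separator. STOC, 2012.
- Potechin, Shallit. Lengths of words accepted by nondeterministic finite automata. Information Processing Letters, 2020.
- Reid, Choromanski, Berger, Weller. General graph random features. ICLR, 2024.
- Reid et al. Linear transformer topological masking with graph random features. ICLR, 2025.
- Rhee, Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
- Saranurak, Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA, 2019.
- Smola, Kondor. Kernels and regularization on graphs. COLT, 2003.
- Spielman, Srivastava. Graph sparsification by effective resistances. SIAM Journal on Computing, 2011.

## A Appendix

### A.1 Exactly unbiased features

We prove Corollary 3.2(b) by the randomized telescoping of Rhee & Glynn (2015). If $\varepsilon\le1/N$, the hierarchy consists of exact powers, and $B$ itself works.

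Otherwise let $B_l$ be the matrix of part (a) with accuracy $\varepsilon_l=2^{-l/2}\varepsilon$. Let $l_*=O(\log N)$ be the first index with $\varepsilon_l\le1/N$. That level uses exact powers, so $\mathbb EB_{l_*}=K$. For independent $\chi_l\sim\mathrm{Bernoulli}(2^{-l})$, put
$$B^\sharp=B_0+\sum_{l=1}^{l_*}2^l\chi_l\,(B_l-B_{l-1}),$$
and compute only the matrices that appear. Then $\mathbb EB^\sharp=K$. Level $l$ is needed with probability $O(2^{-l})$, which gives the expected time and sparsity.

Fix $u$ and $f$. Let $p=(Kf)(u)$ and $E_l=(B_lf)(u)-p$. Part (a) and $|E_l|\le1$ give $\|E_l\|_{L^2}=O(\varepsilon_l\sqrt p+\varepsilon_l^2)$. By Minkowski's inequality,
$$\|(B^\sharp f)(u)-p\|_{L^2}\le\|E_0\|_{L^2}+\sum_{l=1}^{l_*}2^{l/2}\big(\|E_l\|_{L^2}+\|E_{l-1}\|_{L^2}\big)=O\big((\varepsilon\sqrt p+\varepsilon^2)\log N\big).$$
Dividing $\varepsilon$ by a suitable multiple of $\log N$ proves the claim. ∎

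### A.2 Proof of Proposition 3.5

Take a simple graph with $k$ edges on $\{1,\dots,n\}$, without isolated vertices. Build a chain with states $a_i$, $b_i$ and $(i,r)$, for $1\le i\le n$ and $0\le r\le3$, and one absorbing state. Its transitions are as follows.

- From $a_i$, go to $(i,0)$ with probability $1/(n-i+1)$, and otherwise to $a_{i+1}$.
- From $(i,r)$ with $r<3$, go to $(j,r+1)$ for a uniformly random neighbor $j$ of $i$.
- From $(j,3)$, go to $b_j$.
- From $b_j$, go to $b_{j+1}$, or to the absorbing state if $j=n$.

There are $O(k)$ transitions. Started at $a_1$, the chain enters $(i,0)$ at time $i$, for a uniformly random $i$. If the next three steps end at $(j,3)$, it visits $b_n$ only at time $n+4+i-j$.

Hence $P^{n+4}(a_1,b_n)$ is the probability that a three-step walk from a uniform vertex returns to its start. This is zero if the graph has no triangle, and at least $n^{-4}$ otherwise. Accuracy $\varepsilon=n^{-4}/3$ distinguishes the two cases. ∎
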